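\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Nh}{\widehat{N}}

\begin{document}

\title{Calibrated Forecasts with Memory:\\ When the Minimax Bound Is Sharp}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix finitely many testers, each of whom sorts the days by the current
forecast and by earlier forecasts at fixed lags, and let $k$ be the largest
number of forecasts that a tester uses. Hart's minimax proof guarantees all
of them an expected calibration error of at most $1/N$ in order $N^{k+2}$
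periods. We show that, against an adversary who sees past forecasts, this is
optimal up to logarithmic factors unless one tester's lags include those of
all the others; in that case the exponent is $k-1$ plus the exponent of
ordinary calibration. When two testers use different sets of $k$ forecasts,
$N^{k+2}$ is optimal up to a constant factor. Against an adversary who does
not see the forecasts, order $N^{3}$ periods suffice for every $k$.
\end{abstract}

A forecaster says today that the chance of rain is $70\%$, after having said
$40\%$ yesterday. \emph{Calibration} asks that it rain on about $70\%$ of the
days with a forecast of $70\%$. A listener who remembers yesterday may ask
for more: that it rain on about $70\%$ of the days on which the forecast is
$70\%$ and the previous one was $40\%$. How many days does the forecaster
need in order to satisfy such listeners, whom we call \emph{testers}?

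Foster and Vohra (1998) discovered that a forecaster who randomizes can be
calibrated against any ``rainmaker,'' and Lehrer (2001) and Sandroni,
Smorodinsky, and Vohra (2003) extended this to tests that depend on the
history.\footnote{For regret, conditioning on one's own recent actions is
studied by Mohri and Yang (2014).} The minimax proof of Hart (2022) reaches
an error of $1/N$ in $N^{3}$ periods. For ordinary calibration the exponent
$3$ is not the best one. The best exponent is above $2$ (Qiao and Valiant
2021) and below $3$ (Dagan et al.\ 2025). Noarov (2026) and Zou (2026) have
recently shown that the number of periods needed is $N^{\gamma+o(1)}$, with
the same $\gamma$ whether or not the rainmaker sees past forecasts, and
Noarov's bounds give\footnote{These papers state that the optimal cumulative
error over $T$ periods is $T^{E+o(1)}$, and Noarov proves that
$0.58008<E<0.60791$; thus $\gamma=1/(1-E)$. We use these results only to
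translate our bounds into exponents.} $2.38<\gamma<2.56$.

Hart's argument, however, applies to any sorting of the days by the forecasts
made so far. For testers who use at most $k$ forecasts each, it gives order
$N^{k+2}$ periods. We determine, for every finite set of testers with fixed
lags, whether this exponent can be improved against Hart's rainmaker, who has
perfect recall. It can be if and only if one tester uses all the forecasts
that the others use. For example, a tester who looks at today and yesterday
can be satisfied in $N^{1+\gamma+o(1)}$ periods, which is eventually less
than $N^{3.56}$. So can a tester who looks at today and the day before
yesterday. Satisfying both takes order $N^{4}$ periods, just as in the
minimax proof.

Here is the idea in this example. The second tester sets a \emph{target} that
depends on the forecast of two days ago; say that today's target is $62\%$.
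The tester bets on rain when the forecast is below the target, and against
rain otherwise. If it rains with probability $62\%$, the bet wins on average
the distance between the forecast and the target, and so the forecast must be
close to $62\%$. If the forecaster favors one side of the target, say the
lower one, then the rainmaker raises the probability of rain, and the bet
wins again. The forecaster is thus reduced to tossing a fair coin between,
say, $61.9\%$ and $62.1\%$. The toss hardly matters today, but its two
outcomes may lead to entirely different targets two days from now. The
forecasts therefore perform a random walk, on a graph of the tester's choice,
driven by the forecaster's own coins. The even days and the odd days give two
independent walks, each on order $N$ targets. The first tester then sees
order $N^{2}$ different pairs of forecasts, and each pair must occur order
$N^{2}$ times before its sampling error falls to $1/N$.

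The closest earlier lower bound is that of Collina, Lu, Noarov, and Roth
(2026), who show that multicalibration requires order $N^{3}$ periods. We
take from them the plan of forcing the forecast to be near a target by
testing overshoots and undershoots, and then bounding the sampling error from
below by martingale moments. Their targets are supplied from outside, as
covariates that reveal the probability of rain. Our testers sort the days by
the forecasts alone, and the main work is to prove that the forecasts must
spread out. For this we use a quantitative form of Oakes's (1985) argument
that a predictable forecaster can be defeated. It is essential here that the
rainmaker sees past forecasts: if he does not, then order $N^{3}$ periods
suffice for every $k$.

\bigskip

We turn to the formal statements. In period (day) $t=1,\dots,T$ the rainmaker
chooses the weather $a_t\in\{0,1\}$ and the forecaster simultaneously chooses
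the forecast $c_t\in[0,1]$. Both know the history
$h_{t-1}=(a_1,c_1,\dots,a_{t-1},c_{t-1})$. A \emph{procedure} consists of a
finite grid $D\subset[0,1]$, which may be as fine as the forecaster likes, a
fixed point of $D$ that serves as $c_t$ for $t\le0$, and a mixed strategy
with forecasts in $D$. By Kuhn's theorem we may take both players' strategies
to be behavior strategies. Thus $a_t$ and $c_t$ are independent given
$h_{t-1}$, and we write $p_t:=\Prob[a_t=1\mid h_{t-1}]$.

A tester is described by a \emph{lag set} $J$, a finite set of nonnegative
integers that contains $0$. Put $c_t^J:=(c_{t-i})_{i\in J}$. The
\emph{$J$-calibration score} is
\[
K_T^J:=\frac1T\sum_{\mathbf d\in D^J}
\left|\sum_{t=1}^T\one_{c_t^J=\mathbf d}\,(a_t-c_t)\right| .
\]
The ordinary score $K_T$ is the case $J=\{0\}$; we call its inner sums
\emph{gaps}, and $TK_T$ the \emph{total gap}. Merging values of $\mathbf d$
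can only lower a score. In particular $K_T^{J'}\le K_T^J$ when
$J'\subseteq J$. Also,
\begin{equation}\label{eq:bet}
\sum_{t=1}^T f(c_t^J)(a_t-c_t)\le TK_T^J
\quad\text{for every function $f$ with }|f|\le1 .
\end{equation}

For a finite nonempty family $\J$ of lag sets, let $T_\J(N)$ be the least $T$
for which some procedure guarantees $\E[K_T^J]\le1/N$ for every $J\in\J$ and
every strategy of the rainmaker. Write $T_0(N)$ for the case of ordinary
calibration. These definitions make sense for every real $N>0$. In what
follows $N$ is a positive integer, and
\[
\Nh:=N/(\ln N)^5 .
\]
The lag sets are held fixed. The meaning of ``large $N$'' and the constants
in $O(\cdot)$ and $\Omega(\cdot)$ may depend on them, but not on $T$ or on
the procedure.

\begin{theorem}[Dichotomy]\label{th:main}
Let $k$ be the largest size of a member of $\J$, and let $N$ be large.

\textbf{(i)} If some member of $\J$ contains all the others, then
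\[
\Nh^{k-1}\,T_0(\Nh)\le T_\J(N)\le N^{k-1}\,T_0(8N).
\]

\textbf{(ii)} Otherwise,
\[
\Nh^{k+2}\le T_\J(N)\le|\J|\,N^{k+2}.
\]
\end{theorem}

The exponent of $T_\J(N)$ is therefore $k-1+\gamma$ in the first case and
$k+2$ in the second.

\begin{theorem}[Exact order]\label{th:exact}
If $\J$ has two different members of the largest size $k$, then there is a
constant $\alpha=\alpha(\J)>0$ such that
$\alpha N^{k+2}\le T_\J(N)\le|\J|\,N^{k+2}$ for all large $N$.
\end{theorem}

A rainmaker is \emph{oblivious} if he chooses the whole weather sequence in
advance.

\begin{theorem}[Oblivious rainmaker]\label{th:obl}
Let $T\ge54(L+1)N^3$. Then there is a procedure that guarantees
$\E[K_T^J]\le1/N$ for every lag set $J\subseteq\{0,\dots,L\}$ against every
oblivious rainmaker.
\end{theorem}

The upper bounds in Theorems \ref{th:main} and \ref{th:exact} are given by
Proposition \ref{p:upper}. The lower bound in Theorem \ref{th:exact} is
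Proposition \ref{p:long}, with the two sets named so that
$\max J'\ge\max J$. For Theorem \ref{th:main}(ii), take $J\in\J$ of size $k$
and $J'\in\J$ not contained in it, and apply Proposition \ref{p:long} or
Proposition \ref{p:short}. In Theorem \ref{th:main}(i) only the largest set
matters, and the lower bound is Proposition \ref{p:single} (for $k=1$ it is
just the monotonicity of $T_0$). Theorem \ref{th:obl} is proved last.

We will use several times an observation of Qiao and Valiant (2021): at any
moment the rainmaker can \emph{freeze} half of the current total gap. If the
positive gaps make up at least half of it, he lets it rain from then on, and
no gap ever decreases; otherwise he never lets it rain again. For instance, a
fair coin on the first day followed by freezing gives $\E[TK_T]\ge1/4$. Hence
any procedure that guarantees an expected score of at most $1/N$ has
\begin{equation}\label{eq:trivial}
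T\ge N/4 .
\end{equation}

\begin{proposition}\label{p:upper}
\textbf{(i)} If all members of $\J$ have size at most $k$ and
$T\ge|\J|N^{k+2}$, then some procedure guarantees
$\E[\max_{J\in\J}K_T^J]\le1/N$.

\textbf{(ii)} If $|J|=k$, then $T_{\{J\}}(N)\le N^{k-1}T_0(8N)$.
\end{proposition}

\begin{proof}
In both parts let $D=\{1/(2N),3/(2N),\dots,(2N-1)/(2N)\}$.

(i) This is Hart's argument. Given a strategy of the rainmaker, let $c_t$ be
a point of $D$ nearest to $p_t$, chosen as a function of $h_{t-1}$. Replacing
$a_t-c_t$ with $a_t-p_t$ changes $K_T^J$ by at most $1/(2N)$; call the result
$\widetilde K^J$. Its inner sums are martingales. There are at most $N^k$ of
them, and their variances add up to at most $T/4$, so the Cauchy--Schwarz
inequality gives $\E[(\widetilde K^J)^2]\le N^k/(4T)$. Therefore
\[
\E\Big[\max_{J\in\J}K_T^J\Big]\le\frac1{2N}
+\left(\frac{|\J|N^k}{4T}\right)^{1/2}\le\frac1N .
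\]
Now apply the minimax theorem to the finite game with payoff $\max_JK_T^J$.

(ii) Let $m=T_0(8N)$ and $T=N^{k-1}m$. Take an $m$-period procedure whose
expected total gap is at most $m/(8N)$. If the rainmaker may end its run at
any moment, the expected total gap at that moment is at most $m/(4N)$, because
he could freeze instead. For each of the $N^{k-1}$ values of
$(c_{t-i})_{i\in J\setminus\{0\}}$, run successive independent copies of this
procedure on the days when that value occurs, and announce their forecasts
rounded to $D$. Once a copy starts, everything outside it acts as a rainmaker
who may end its run. At most $T/m+N^{k-1}=2N^{k-1}$ copies are started, so
their total gaps add up to at most $T/(2N)$ in expectation. Rounding adds at
most $T/(2N)$.
\end{proof}

The lower bounds rest on two lemmas. From now on the procedure is given, and
the rainmaker's strategy is tailored to it. Put $s(c,\theta):=1$ if
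$c<\theta$ and $s(c,\theta):=-1$ if $c\ge\theta$.

\begin{lemma}[Steering]\label{l:steer}
Let the target $\theta_t$ be a function of $h_{t-1}$. Let the bet $\phi_t$ be
a function of $(h_{t-1},c_t)$ with $\phi_t\,s(c_t,\theta_t)\ge1$, and put
$\beta_t:=\E[\phi_t\mid h_{t-1}]$. Then
\[
\E[\phi_t(a_t-c_t)\mid h_{t-1}]\ge
\E[\,|c_t-\theta_t|\mid h_{t-1}]+\beta_t(p_t-\theta_t).
\]
\end{lemma}

\begin{proof}
Write $\phi_t(a_t-c_t)=\phi_t(\theta_t-c_t)+\phi_t(a_t-\theta_t)$. The first
term is at least $|c_t-\theta_t|$. The two factors of the second are
independent given $h_{t-1}$.
\end{proof}

The number $\beta_t$ is determined by the history and the procedure. We say
that the rainmaker \emph{steers with tolerance} $\delta\ge0$ if he takes
$p_t=\theta_t$ when $|\beta_t|\le\delta$, and
$p_t=\theta_t+\operatorname{sign}(\beta_t)/8$ otherwise. The last term in the
lemma then equals $\one_{|\beta_t|>\delta}|\beta_t|/8$. Our targets lie in
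$[1/4,3/4]$, so steering keeps $p_t$ in $[1/8,7/8]$.

\begin{lemma}[Sampling error]\label{l:noise}
Assume that $p_t\in[1/8,7/8]$ for all $t$. Fix a collection of disjoint sets
$z\subseteq D^J$, called groups, and let $n(z)$ be the number of days with
$c_t^J\in z$. There is an absolute constant $\kappa>0$ such that, for every
integer $m\ge1$,
\[
\frac{\kappa}{\sqrt m}\,\E\Big[\sum_z\min\{n(z),m\}\Big]
\le\E[TK_T^J]+\E\Big[\sum_z\sum_{t:\,c_t^J\in z}|p_t-c_t|\Big].
\]
\end{lemma}

\begin{proof}
For each group, $X_t(z):=\sum_{i\le t}\one_{c_i^J\in z}(a_i-p_i)$ is a
martingale. Let $X$ be its value at the $m$-th visit to $z$, or at $T$ if
there are fewer visits, and let $\nu:=\E[\min\{n(z),m\}]$; we may assume that
$\nu>0$. Each visit contributes a conditional variance of at least $7/64$, so
$\E[X^2]\ge7\nu/64$. Burkholder's (1966) inequality bounds $\E[X^4]$ by an
absolute constant $C$ times the expected square of the sum of the squared
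increments, so $\E[X^4]\le Cm\nu$. Since $|X_t(z)|$ is a submartingale,
optional stopping and H\"older's inequality give
\[
\E[|X_T(z)|]\ge\E[|X|]\ge\frac{\E[X^2]^{3/2}}{\E[X^4]^{1/2}}
\ge\frac{\kappa\nu}{\sqrt m}.
\]
Sum over $z$, and use $a_t-p_t=(a_t-c_t)+(c_t-p_t)$.
\end{proof}

To lose no logarithmic factor we must space the targets a constant multiple
of $1/N$ apart. The forecaster can then afford to miss the target on a small
constant fraction of the days, and could use these misses to keep the walk
from spreading. An expander graph prevents this. We need the following fact:
for every large $M$ there are permutations $\pi_0,\pi_1$ of $\mathbb Z_M$
such that every real function $f$ on $\mathbb Z_M$, with average $\bar f$,
satisfies\footnote{By Friedman (2008), for two independent uniform
permutations the $4$-regular graph with edges $\{u,\pi_\rho u\}$ has, with
probability tending to $1$, second eigenvalue at most $2\sqrt3+0.01<3.5$. Then
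$\sum_{\rho,u}(f(u)-f(\pi_\rho u))^2\ge\frac12\sum_u(f(u)-\bar f)^2$. For an
indicator function this is (\ref{eq:expander}), and the general case follows
by integrating over the level sets of $f$.}
\begin{equation}\label{eq:expander}
\sum_u|f(u)-\bar f|\le4\sum_{\rho=0,1}\sum_u|f(u)-f(\pi_\rho u)| .
\end{equation}

\begin{proposition}\label{p:long}
Let $|J|=k$, $J'\not\subseteq J$, and $\max J'\ge\max J$. Then
$T_{\{J,J'\}}(N)=\Omega(N^{k+2})$.
\end{proposition}

\begin{proof}
Take a $T$-period procedure that guarantees $1/N$ for both sets. Let
$L:=\max J'$ and fix $j\in J'\setminus J$. Let $\delta\in(0,1/2)$ be a
constant, to be chosen at the end, and put $M:=\lfloor\delta N\rfloor$. Call a
quantity \emph{small} if, for all $N\ge N_0(\delta,L)$, it is bounded by a
function of $\delta$ and $L$ that tends to $0$ with $\delta$.

\medskip\noindent\emph{Step 1: The targets.}
A \emph{symbol} is a triple
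$(u,r,b)\in\mathbb Z_M\times\mathbb Z_3\times\{0,1\}$, made of a residue, a
counter, and a bit. Divide $[1/4,3/4)$ into $6M$ left-closed cells of length
$1/(12M)$. Label them by the symbols so that $(u,r,0)$ is immediately to the
left of $(u,r,1)$, and let $\theta(u,r)$ be the common endpoint of these two
cells. Extend the first and last cells so that $[0,1]$ is covered. Let $y_t$
be the label of the cell that contains $c_t$. The \emph{state} on day $t$ is
$\xi_t:=(y_{t-1},\dots,y_{t-L})$.

For a state $x=(y^1,\dots,y^L)$, with $y^i=(u^i,r^i,b^i)$, define
$g(x):=(u',r^L+1)$, where
\[
u':=\begin{cases}
\pi_{r^L}(u^L)&\text{if $b^L=1$ and $r^L\in\{0,1\}$},\\
u^L+u^j&\text{if $b^L=1$, $r^L=2$, and $j<L$},\\
u^L&\text{otherwise.}
\end{cases}
\]
For $e\in\{0,1\}$ put
\[
S_ex:=\big((g(x),\,b^L\oplus e),\,y^1,\dots,y^{L-1}\big),
\]
where $\oplus$ is addition modulo $2$. Each $S_e$ is a permutation of the
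states, since from $S_ex$ we recover $y^1,\dots,y^{L-1}$, $b^L$, $r^L$, and
then $u^L$.

The rainmaker steers with tolerance $\delta$, with the target
$\theta_t:=\theta(g(\xi_t))$ and the bet $\phi_t:=s(c_t,\theta_t)$. The bet is
a function of $(c_t,c_{t-j},c_{t-L})$, and hence of $c_t^{J'}$. By
(\ref{eq:bet}) and Lemma \ref{l:steer},
\begin{equation}\label{eq:close}
\E\Big[\sum_t|c_t-\theta_t|\Big]\le\frac TN,\qquad
\E\Big[\sum_t\one_{|\beta_t|>\delta}\Big]\le\frac{8T}{\delta N},
\end{equation}
and therefore
\begin{equation}\label{eq:honest}
\E\Big[\sum_t|p_t-c_t|\Big]\le\frac{2T}{\delta N}.
\end{equation}

Group the days by $z_t:=(y_{t-i})_{i\in J}$. Put
$m:=\max\{N,\lceil T/(\delta M^k)\rceil\}$, and let $A$ be the random set of
groups with $n(z)>m$. Then $|A|\le\delta M^k$ and $|A|\le T/N$. The second
bound shows that the Shannon entropy of $A$, in natural logarithms, satisfies
\[
H(A)\le(T/N)\ln\big(1+(6M)^k\big),
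\]
so $H(A)/T$ is small. Our aim is to show that, in expectation, a fixed
fraction of the days lies outside $A$.

\medskip\noindent\emph{Step 2: The distribution of the state is almost
invariant under $S_0$ and $S_1$.}
Let $b_t^*:=\one_{c_t\ge\theta_t}$. Let $Z_t$ be the signed number of cells
from the cell $(g(\xi_t),b_t^*)$ to the cell $y_t$; thus
$|Z_t|\le12M|c_t-\theta_t|$. Choose a day $\tau$ uniformly, independently of
the play. Write $\xi:=\xi_\tau$ and $\xi':=\xi_{\tau+1}$. Let
$e:=b_\tau^*\oplus b^L$, where $b^L$ is the last bit of $\xi$, and let
$\xi^*:=S_e\xi$. Then $\xi^*$ is determined by $(\xi',Z_\tau)$, and equals
$\xi'$ when $Z_\tau=0$. By (\ref{eq:close}), $\E[|Z_\tau|]\le12\delta$.

First, the chain rule for mutual information gives
$\sum_tI(b_t^*;A\mid h_{t-1})\le I(h_T;A)\le H(A)$. A bit with probabilities
$(1\pm\beta)/2$ has entropy at least $\ln2-\beta^2$. Hence
\[
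H(e\mid\xi,A)\ge\frac1T\sum_tH(b_t^*\mid h_{t-1},A)
\ge\ln2-\E[\beta_\tau^2]-\frac{H(A)}T .
\]
Since $\E[\beta_\tau^2]\le\delta^2+8/(\delta N)$ by (\ref{eq:close}), the
difference $\ln2-H(e\mid\xi,A)$ is small.

Second, $H(\xi^*\mid A)\le H(\xi'\mid A)+H(Z_\tau)$. Comparing the law of
$Z_\tau$ with the distribution on the integers proportional to $\delta^{|i|}$
gives
\[
H(Z_\tau)\le12\delta\ln\frac1\delta+\ln\frac{1+\delta}{1-\delta},
\]
which is small. If we replace $\xi'$ with $\xi_1$ on the event $\tau=T$, the
pair $(\xi',A)$ acquires the law of $(\xi,A)$. By Fano's inequality,
$H(\xi'\mid A)$ therefore exceeds $H(\xi\mid A)$ by at most
$(1+\ln T+L\ln(6M))/T$, which is small by (\ref{eq:trivial}). Thus
$H(\xi^*\mid A)$ exceeds $H(\xi\mid A)$ by at most a small amount.

The pairs $(\xi,e)$ and $(\xi^*,e)$ determine each other, so
\[
H(e\mid\xi^*,A)=H(e\mid\xi,A)+H(\xi\mid A)-H(\xi^*\mid A),
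\]
and $\ln2-H(e\mid\xi^*,A)$ is small as well. Let $\mu$ and $\mu^*$ be the laws
of $(\xi,A)$ and $(\xi^*,A)$, and let $\|\cdot\|$ be the $\ell_1$ norm. By
Pinsker's inequality, for $i=0,1$ the function
\[
(x,A_0)\mapsto\Prob[\xi=x,A=A_0,e=i]=\Prob[\xi^*=S_ix,A=A_0,e=i]
\]
is at a small distance from both $\mu/2$ and $(\mu^*\circ S_i)/2$; here and
below, maps act on the state only. Moreover
$\|\mu^*-\mu\|\le24\delta+2/T$. We conclude that
\begin{equation}\label{eq:invariant}
\|\mu-\mu\circ S_0\|\text{ and }\|\mu-\mu\circ S_1\|\text{ are small.}
\end{equation}

\medskip\noindent\emph{Step 3: The residues are almost independent and
uniform.}
Fix $i\in\{1,\dots,L\}$ and $\rho\in\{0,1\}$. Let $\Pi$ apply $\pi_\rho$ to
$u^i$ and leave the rest of the state unchanged. We claim that for every $x$
there are compositions $P$ and $Q$, each of $4L$ maps $S_e$, such that
$\Pi x=QP^{-1}x$.

Call $L$ successive maps a \emph{round}. A round returns each symbol to its
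position, raises its counter by $1$, and gives it a new bit of our choice. The
residue stays the same if the old bit was $0$, and it is moved by $\pi_\rho$
if the old counter and bit were $(\rho,1)$. Start from the state that has the
residues of $x$, the counters of $x$ lowered by $4$, and all bits $0$. Choosing
zeros for three rounds, and the bits of $x$ in the fourth, leads to $x$. In
one of the first three rounds the new counter in position $i$ equals $\rho$.
Changing that single choice of bit to $1$ leads to $\Pi x$ instead. This
proves the claim.

It follows that $\|\mu-\mu\circ\Pi\|\le\sum_{P,Q}\|\mu-\mu\circ QP^{-1}\|$.
There are $2^{8L}$ terms, each at most $8L\max_e\|\mu-\mu\circ S_e\|$, so the
sum is small. By (\ref{eq:expander}), averaging $\mu$ over $u^i$ changes it by
a small amount. Let $\bar\mu$ be the result of averaging over all of
$u^1,\dots,u^L$. Since averaging does not increase the norm,
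$\|\mu-\bar\mu\|$ is at most the sum of these $L$ amounts, and is small.

\medskip\noindent\emph{Step 4: Conclusion.}
A round with independent fair choices changes $\mu$ by a small amount, by
(\ref{eq:invariant}). It replaces $(r^L,b^L)$ with $r^L+1$ and an independent
fair bit. Hence the law of $(r^L,b^L)$ is at a small distance from the uniform
one, and the event $(r^L,b^L)=(2,1)$ has probability $1/6$, up to a small
error.

On this event $u'$ equals $u^L+u^j$ if $j<L$, and $u^j$ if $j=L$. Recall that
$j\notin J$. Under $\bar\mu$, the $k$ residues $u'$ and
$(u^i)_{i\in J\setminus\{0\}}$ are therefore independent and uniform, given
this event and given $A$. The conditional probability that they are the
residues of some member of $A$ is at most $|A|/M^k\le\delta$. In the actual
play they are the residues of $z_\tau$, unless $Z_\tau\ne0$, which has
probability at most $12\delta$. So $\Prob[z_\tau\notin A]$ is at least $1/6$
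minus a small amount. Fix $\delta$ so that it is at least $1/7$.

Then $\E[\sum_z\min\{n(z),m\}]\ge T/7$, and Lemma \ref{l:noise} and
(\ref{eq:honest}) give
\[
\frac{\kappa T}{7\sqrt m}\le\frac{3T}{\delta N},
\qquad\text{that is,}\qquad m\ge\Big(\frac{\kappa\delta N}{21}\Big)^2 .
\]
For large $N$ this exceeds $N$. Thus $m=\lceil T/(\delta M^k)\rceil$, and
$T=\Omega(M^kN^2)=\Omega(N^{k+2})$.
\end{proof}

In the two remaining cases we use a simpler walk, which is interrupted from
time to time by a \emph{special} day and then starts afresh. The two proofs
differ mainly in what happens on the special days, so we describe the walk
first.

Fix a set $I\subseteq\{1,\dots,L\}$ that contains $L$, and a horizon
$T\ge N/4$. Put $\lambda:=\ln N$. Let $M=2^\ell$ be the largest power of $2$
such that $M\le\Nh$ and $M^{|I|}\le T/\lambda^3$, and put
\[
m:=\left\lfloor\frac{T}{\lambda^3M^{|I|}}\right\rfloor\ge1 .
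\]
For large $N$ these are well defined, and $\ell$ is of the order of
$\lambda$. If $m\ge2^{|I|}$, the maximality of $M$ implies that $M>\Nh/2$.
Hence, for large $N$,
\begin{equation}\label{eq:finish}
m\ge2^{|I|}\quad\text{implies}\quad
T\ge\lambda^3M^{|I|}m\ge\Nh^{|I|}\,m .
\end{equation}

Divide $[1/4,1/2)$ into $M$ left-closed cells of length $w:=1/(4M)$. Number
them $0,\dots,M-1$ from left to right, and view these numbers as binary
\emph{words} of length $\ell$. Let $u(c)$ be the word of the cell that
contains $c$, with $u(c):=0$ for $c\notin[1/4,1/2)$, and put $u_t:=u(c_t)$.
The two \emph{successors} of a word $u$ are obtained by dropping its leading
bit and appending $0$ or $1$. Their cells are adjacent, and we let $\theta(u)$
be the common endpoint.

Let $q:=\lceil\log_2(2\ell)\rceil$. Day $t$ is \emph{special} if $u_{t-L}$ ends
with $q$ ones, and \emph{regular} otherwise. In the \emph{ideal process},
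$u_t$ is a uniformly chosen successor of $u_{t-L}$ on a regular day, and
$u_t=0$ on a special day. Let $\Delta_t$ be the total variation distance
between this rule and the actual law of $u_t$ given $h_{t-1}$.

The \emph{context} of day $t$ is $x_t:=(u_{t-i})_{i\in I}$. Call a binary
string \emph{plain} if it has no $q$ consecutive ones. A context is
\emph{good} if its word at lag $L$ consists of a plain string, a zero, and $q$
ones, in this order, and all its other words are plain. A day with a good
context is special. A uniform string of length at most $\ell$ is plain with
probability at least $1-\ell2^{-q}\ge1/2$, and $2^q<4\ell$. So the number of
good contexts is $\Omega(M^{|I|}/\lambda)$.

\begin{lemma}[Visits]\label{l:visits}
If $\E[\sum_t\Delta_t]=O(T/\lambda^3)$, then for large $N$ the expected number
of good contexts that occur at least $m$ times is $\Omega(T/(m\lambda^4))$.
\end{lemma}

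\begin{proof}
The ideal process consists of $L$ independent chains, one for each class of
days modulo $L$. Let $u$ be a word that appears in a good context. From any
starting word, a chain is at $u$ after $\ell+1$ steps with probability at
least $1/(2M)$. Indeed, with probability at least $1/2$ the first step yields
a word that ends with $0$. With probability $2^{-\ell}$ the next $\ell$ steps
append the bits of $u$, because along this path no word before the last one
ends with $q$ ones.

Cut the horizon into $\lfloor T/B\rfloor$ blocks of $B:=L(\ell+1)+1$ days,
ignoring the remainder. The lags in $I$ belong to different chains. Therefore,
if a block follows the ideal process, its last day has any given good context
with probability at least $(2M)^{-|I|}$, whatever happened before the block.
Coupling the actual process with the ideal one day by day, from the start of
the block, shows that they differ within the block with probability at most
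the expected sum of its $\Delta_t$'s.

Call a block a \emph{success} if the context of its last day is good and
occurred fewer than $m$ times before the block. Each context accounts for at
most $m$ successes. Let $U$ be the number of good contexts that occur fewer
than $m$ times in the whole play. At the start of every block at least $U$
contexts would make it a success. Taking expectations,
\[
\lfloor T/B\rfloor\,(2M)^{-|I|}\,\E[U]\le mM^{|I|}+\E\Big[\sum_t\Delta_t\Big]
=O(T/\lambda^3).
\]
Thus $\E[U]=O(M^{|I|}/\lambda^2)$, which is negligible next to the number of
good contexts. Finally, $M^{|I|}\ge T/(2m\lambda^3)$.
\end{proof}

In both proofs below, on regular days the rainmaker steers with tolerance $0$
and target $\theta_t:=\theta(u_{t-L})$. A day with a target is a \emph{miss} if
$|c_t-\theta_t|\ge w/2$. On a regular day the bet will satisfy $|\phi_t|\le3$,
and will equal $s(c_t,\theta_t)$ unless the day is a miss. Let $\varepsilon_t$
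be the probability of a miss given $h_{t-1}$. The probabilities of landing to
the left and to the right of $\theta_t$ without a miss add up to
$1-\varepsilon_t$, and differ by at most $|\beta_t|+3\varepsilon_t$. These two
events produce the two successors of $u_{t-L}$, and so
\begin{equation}\label{eq:tv}
\Delta_t\le|\beta_t|+4\varepsilon_t\quad\text{on regular days.}
\end{equation}

\begin{proposition}\label{p:short}
Let $|J|=k$, $J'\not\subseteq J$, and $\max J'<\max J$. Then
$T_{\{J,J'\}}(N)\ge\Nh^{k+2}$ for large $N$.
\end{proposition}

\begin{proof}
Take a $T$-period procedure that guarantees $1/N$ for both sets. Let
$L:=\max J$, fix $j\in J'\setminus J$, and use the walk with
$I:=(J\setminus\{0\})\cup\{j\}$; thus $|I|=k$. On special days we make the
forecast reveal the word at lag $j$. Put
\[
\theta_t':=\tfrac12+\big(u_{t-j}+\tfrac12\big)w .
\]
On a special day let the target be $\theta_t:=\theta_t'$, and let
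$p_t:=\theta_t$. On all days let the bet be
\[
\phi_t:=s(c_t,\theta_t')-2\cdot\one_{t\text{ is regular and }c_t\ge\theta_t}.
\]
On a regular day $\theta_t+w\le1/2<\theta_t'$, and the bet equals $1$ below
$\theta_t$, $-1$ on $[\theta_t,\theta_t')$, and $-3$ from $\theta_t'$ on. So
Lemma \ref{l:steer} applies on all days, and (\ref{eq:tv}) holds. The first
term of $\phi_t$ is a function of $c_t^{J'}$, and the second is a function of
$c_t^J$. Hence (\ref{eq:bet}) gives
\begin{equation}\label{eq:close2}
\E\Big[\sum_t|c_t-\theta_t|\Big]
+\frac18\,\E\Big[\sum_{t\text{ regular}}|\beta_t|\Big]\le\frac{3T}N .
\end{equation}
The expected number of misses is thus $O(TM/N)=O(T/\lambda^5)$. On a special
day that is not a miss we have $c_t>1/2$ and $u_t=0$, so
$\Delta_t\le\varepsilon_t$ on special days. Together with (\ref{eq:tv}) and
(\ref{eq:close2}), this shows that Lemma \ref{l:visits} applies.

For each good context $x=(x^i)_{i\in I}$, define the group
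\[
z(x):=\Big\{\mathbf d\in D^J:\ u(d_i)=x^i\text{ for }i\in J\setminus\{0\},\ \
\big|d_0-\tfrac12-(x^j+\tfrac12)w\big|<\tfrac w2\Big\}.
\]
These groups are disjoint, and only special days fall in them. A day with
context $x$ falls in $z(x)$ unless it is a miss. By Lemma \ref{l:visits},
\[
\E\Big[\sum_x\min\{n(z(x)),m\}\Big]\ge\Omega(T/\lambda^4)-O(T/\lambda^5)
=\Omega(T/\lambda^4).
\]
Since $p_t=\theta_t$ on special days, the right-hand side of Lemma
\ref{l:noise} is at most $4T/N$, by (\ref{eq:close2}). Therefore
$m=\Omega(N^2/\lambda^8)$, which exceeds $\Nh^2$ for large $N$. Now apply
(\ref{eq:finish}).
\end{proof}

\begin{proposition}\label{p:single}
Let $|J|=k\ge2$. Then $T_{\{J\}}(N)\ge\Nh^{k-1}T_0(\Nh)$ for large $N$.
\end{proposition}

\begin{proof}
Take a $T$-period procedure, with grid $D$, that guarantees $1/N$ for $J$. Use
the walk with $L:=\max J$ and $I:=J\setminus\{0\}$; the context is then a
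function of $c_t^J$. Let $v(i)$ be the value of the ordinary $i$-period game on
the grid $D$, with the total gap as payoff. Let $m^*$ maximize $v(i)$ over
$1\le i\le m$, and put $v:=v(m^*)$.

For each context $x$ that makes a day special, the rainmaker runs a separate
copy of an optimal strategy of the $m^*$-period game, on the first $m^*$ days
with context $x$. On the later days with context $x$ he freezes half of that
copy's total gap. On regular days he steers, with $\phi_t:=s(c_t,\theta_t)$.

We first check the assumption of Lemma \ref{l:visits}. The bet, extended by $0$
to the special days, is a function of $c_t^J$. So (\ref{eq:bet}) and Lemma
\ref{l:steer} give
\[
\E\Big[\sum_{t\text{ regular}}\big(|c_t-\theta_t|+|\beta_t|/8\big)\Big]
\le\frac TN ,
\]
and by (\ref{eq:tv}) the regular days contribute $O(TM/N)=O(T/\lambda^5)$ to
$\E[\sum_t\Delta_t]$. The special days contribute the expected number of them
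with $u_t\ne0$. At most $mM^{k-1}\le T/\lambda^3$ special days precede the
freezing of their context. Let $F_x$ be the number of days with context $x$
and $u_t\neq0$ that follow it. After freezing, all the errors $a_t-c_t$ in
context $x$ have the same sign, and $u_t\ne0$ implies that
$|a_t-c_t|\ge1/4$. Hence
\[
\Big|\sum_{t:\,x_t=x}(a_t-c_t)\Big|\ge F_x/4-m .
\]
The left-hand sides add up to at most $TK_T^J$, so
$\E[\sum_xF_x]\le4T/N+4T/\lambda^3$. Thus Lemma \ref{l:visits} applies.

Fix a good context $x$. Let $Y_x$ be the total gap of its copy after $m^*$
periods, or at time $T$ if the copy is unfinished. Consider the following
forecaster in the $m^*$-period game. It simulates the given procedure and all
of the rainmaker's play outside this copy. If at time $T$ the copy still has
$i\ge1$ periods to go, it plays them with an optimal strategy of the
$i$-period game, which adds at most $v(i)\le v$ to the expected total gap. The
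copy guarantees $v$ against every forecaster, so
\[
v\le\E[Y_x]+v\,\Prob[x\text{ occurs fewer than $m^*$ times}].
\]
It follows that $\E[Y_x]\ge v\,\Prob[x\text{ occurs at least $m$ times}]$.

Because of the freezing, $TK_T^J\ge\sum_xY_x/2$. Lemma \ref{l:visits} now
yields $T/N=\Omega(vT/(m\lambda^4))$. For large $N$ we get
\[
v(m)/m\le v/m=O(\lambda^4/N)\le1/\Nh .
\]
This says that an ordinary score of $1/\Nh$ can be guaranteed in $m$ periods.
Thus $m\ge T_0(\Nh)$, which is at least $\Nh/4$ by (\ref{eq:trivial}), and
(\ref{eq:finish}) completes the proof.
\end{proof}

It remains to treat the oblivious rainmaker. Against him one random draw can
be reused throughout, so the forecast need rarely change. We round a moving
average of the weather, the ``tracking forecast'' of Mannor, Shamma, and
Arslan (2007); for random rounding of a deterministic forecast, see Kakade and
Foster (2008).

\medskip
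\begin{proof}[Proof of Theorem \ref{th:obl}]
Let $\eta:=1/(18(L+1)N^2)$, $x_1:=0$, and $x_{t+1}:=x_t+\eta(a_t-x_t)$. Draw
$\omega$ once, uniformly from $[0,1)$, and put
$R(x):=\lfloor3Nx+\omega\rfloor/(3N)$. Forecast $c_t:=R(x_t)$, with $c_t:=0$
for $t\le0$. Then $|c_t-x_t|\le1/(3N)$. Let $Q$ be the number of $t\le T$ with
$R(x_{t+1})\ne R(x_t)$. The weather is independent of $\omega$, and
$|x_{t+1}-x_t|\le\eta$, so $\E[Q]\le3N\eta T$.

Fix the realized play. Let $f(d)$ be the sign of the final gap at $d$, and put
$F(x):=\int_0^xf(R(y))\,dy$. The two numbers $f(c_t)(a_t-x_t)$ and
$(F(x_{t+1})-F(x_t))/\eta$ are equal when $R(x_{t+1})=R(x_t)$, and differ by at
most $2$ otherwise. Summing over $t$ gives
\[
TK_T\le\frac T{3N}+\frac1\eta+2Q .
\]
On all but at most $LQ$ days we have $c_{t-L}=\dots=c_t$, and sorting those
days by $c_t^J$ is the same as sorting them by $c_t$. Hence
$TK_T^J\le TK_T+2LQ$, and
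\[
\E[K_T^J]\le\frac1{3N}+\frac1{\eta T}+6(L+1)N\eta .
\]
Each of the three terms is at most $1/(3N)$.
\end{proof}

\bigskip

\noindent\textbf{Remarks. }\emph{(a)} Hart's own exponent $3$ becomes exact
once a single bet is added to ordinary calibration. Take $J=\{0\}$ and
$J'=\{0,1\}$ in Proposition \ref{p:long}. Its proof uses the $J'$-score only
through one function $\phi(c_t,c_{t-1})\in\{-1,1\}$, which depends on $N$ but
not on the procedure or on $T$. So guaranteeing both $\E[K_T]\le1/N$ and
$\E[\sum_t\phi(c_t,c_{t-1})(a_t-c_t)]\le T/N$ takes $\Omega(N^3)$ periods. The
argument of Proposition \ref{p:upper}(i) does it in $N^3+N^2$.

\emph{(b)} Since Proposition \ref{p:upper}(i) holds for every sufficiently
long horizon, Theorem \ref{th:exact} can be restated as follows: for such a
family the best error that can be guaranteed at time $T$ is of the order of
$T^{-1/(k+2)}$, for all large $T$.

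\emph{(c)} For ordinary calibration, the rainmaker's recall of past forecasts
does not affect the exponent (Noarov 2026; Zou 2026). For every other family
of lag sets it does. Indeed, $k\ge2$ makes the exponent in Theorem
\ref{th:main} at least $1+\gamma>3$, whereas against an oblivious rainmaker it
is at most $3$. We do not claim that $3$ is optimal in Theorem \ref{th:obl}.

\emph{(d)} We do not know whether logarithmic losses are really needed in
Propositions \ref{p:short} and \ref{p:single}. In our construction a special
day erases one word, and rebuilding it takes order $\ln N$ days. We have not
tried to optimize the power of $\ln N$, or the dependence of the constants on
the lags.

\section*{References}
\begin{list}{}{\leftmargin 1.8em \itemindent -1.8em \itemsep 0pt}
\item Burkholder, D. L. (1966), ``Martingale Transforms,'' \emph{Annals of
Mathematical Statistics} 37, 1494--1504.

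\item Collina, N., J. Lu, G. Noarov, and A. Roth (2026), ``Optimal Lower
Bounds for Online Multicalibration,'' arXiv:2601.05245.

\item Dagan, Y., C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg, and
P. Okoroafor (2025), ``Breaking the $T^{2/3}$ Barrier for Sequential
Calibration,'' \emph{STOC 2025}; arXiv:2406.13668.

\item Foster, D. P. and R. V. Vohra (1998), ``Asymptotic Calibration,''
\emph{Biometrika} 85, 379--390.

\item Friedman, J. (2008), \emph{A Proof of Alon's Second Eigenvalue
Conjecture and Related Problems}, Memoirs of the American Mathematical Society
195, no.\ 910.

\item Hart, S. (2022), ``Calibrated Forecasts: The Minimax Proof,'' arXiv
preprint; version of January 2023.

\item Kakade, S. M. and D. P. Foster (2008), ``Deterministic Calibration and
Nash Equilibrium,'' \emph{Journal of Computer and System Sciences} 74,
115--130.

\item Lehrer, E. (2001), ``Any Inspection Is Manipulable,''
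\emph{Econometrica} 69, 1333--1347.

\item Mannor, S., J. S. Shamma, and G. Arslan (2007), ``Online Calibrated
Forecasts: Memory Efficiency versus Universality for Learning in Games,''
\emph{Machine Learning} 67, 77--115.

\item Mohri, M. and S. Yang (2014), ``Conditional Swap Regret and Conditional
Correlated Equilibrium,'' \emph{Advances in Neural Information Processing
Systems} 27.

\item Noarov, G. (2026), ``Optimal Sequential Calibration,'' arXiv:2612.31356.

\item Oakes, D. (1985), ``Self-Calibrating Priors Do Not Exist,''
\emph{Journal of the American Statistical Association} 80, 339.

\item Qiao, M. and G. Valiant (2021), ``Stronger Calibration Lower Bounds via
Sidestepping,'' \emph{STOC 2021}.

\item Sandroni, A., R. Smorodinsky, and R. V. Vohra (2003), ``Calibration with
Many Checking Rules,'' \emph{Mathematics of Operations Research} 28, 141--153.

\item Zou, Z. (2026), ``The Exponent of Sequential Calibration Against
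Adaptive and Oblivious Adversaries,'' arXiv:2612.26869.
\end{list}

\end{document}
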